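# Half-Turn Fixed Points of Score-Calibrated Flow: The Divergence Condition Is Necessary for Uniqueness

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-Calibrated Flow (SCF) trains a deterministic sampler by solving a fixed-point equation for its velocity. The ideal flow is known to be the only solution when an integral of the coefficient schedule diverges. We ask what happens when this integral, $T$, is finite. We construct one smooth target in the plane that has at least $\lfloor cT\rfloor$ wrong fixed points, for every schedule in a class containing the standard variance-reducing weights. Each solves the equation exactly and satisfies all regularity hypotheses of the uniqueness theorem. Within this class, the divergence condition is therefore necessary and sufficient in every dimension $d\ge2$. Moreover, the number of solutions tends to infinity as $T\to\infty$, although it equals one at $T=\infty$. The wrong flows turn the source noise through nearly a whole number of half turns, which cancels most of the calibration signal.

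## 1 Introduction

Several recent samplers for unnormalized densities are trained by regression on their own samples (Havens et al., 2025, 2026; Blessing et al., 2026). The desired sampler is a fixed point of each procedure, but it is harder to tell whether it is the only one. For SCF, Li et al. (2026a) prove uniqueness, provided that the target score receives enough weight near the noise end of the path.

This proviso competes with numerical stability, because the score-based regression target is singular at that end. The natural coefficients $\lambda_t=\alpha_t^2$, $\zeta_t=\beta_t^2$ remove the singularity but violate the proviso, so Li et al. cap $\zeta_t$ by a multiple of $\lambda_t$. Their theorem does not say whether the cap excludes actual solutions or only serves the proof. We show that it excludes actual solutions.

The paper makes three contributions.

1. **A sharp uniqueness criterion.** For schedules with $\zeta_t/\lambda_t=O(\beta_t^2/\alpha_t^2)$, SCF identifies every target if and only if the divergence condition holds.
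2. **Many solutions near the threshold.** For one fixed target, the number of wrong solutions grows at least linearly in $T$. The capped schedule has the same problem if sampling starts at a small positive time.
3. **A mechanism.** A small error in the generated law can make the flow rotate at high noise levels. We produce this response by adding ripples to a Gaussian, and we turn it into exact solutions by a fixed-point argument.

## 2 Background

### 2.1 Score-Calibrated Flow

Let $\pi$ be the target and $b=\nabla\log\pi$. The source is $\gamma=\mathcal N(0,I)$ and the interpolant is $\alpha_tX_1+\beta_tX_0$. The schedules $\alpha,\beta$ are $C^1$ and positive on $(0,1)$, with $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$. We assume $\kappa_t:=\beta_t^2\frac{d}{dt}\log(\alpha_t/\beta_t)>0$.

For measurable coefficients $\lambda_t>0$ and $\zeta_t\ge0$, set
$$u=\frac{\beta_t^2}{\alpha_t^2},\qquad z=\frac{x}{\alpha_t},\qquad y=\frac z{\sqrt u},\qquad \theta=\frac zu,\qquad \ell(u)=\frac{\lambda_t}{\lambda_t+\zeta_t}.$$
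Write $\mathbb E_\rho[\cdot|z]$ for the posterior expectation of $X\sim\rho$ given $X+\sqrt u\,X_0=z$, and put $m^\rho=\mathbb E_\rho[X|z]$. The SCF equation $v=\mathcal I_{\lambda,\zeta}v$ reads
$$v_t(x)=\frac{\dot\alpha_t}{\alpha_t}x+\frac{\kappa_t}{\alpha_t}s_u^\rho(z),\qquad s_u^\rho(z)=\ell\,\mathbb E_\rho[b(X)|z]+(1-\ell)\frac{m^\rho-z}{u},\tag{1}$$
where $\rho$ is the law generated by $v$. Sampling solves $dz/du=-s_u^\rho(z)/2$ from $u=\infty$, where $y\sim\gamma$, down to $u=0$. Taking $\rho=\pi$ gives the ideal flow $v^\pi$.

### 2.2 The Known Uniqueness Theorem

A field is *admissible* if its ODE has unique solutions, its terminal density is positive and $C^1$, and the posterior moments in (1) are finite. We call it *regular* if also $|v_t(x)|\le a_t(1+|x|)$ for some $a\in L^1(0,1)$. We call a target *standard* if its score grows at most polynomially and $v^\pi$ is admissible. Define
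$$T=\frac12\int_1^\infty\ell(u)\,\frac{du}u=\int_{\{\alpha_t<\beta_t\}}\frac{\lambda_t}{\lambda_t+\zeta_t}\frac{\kappa_t}{\beta_t^2}\,dt.$$
If $T=\infty$ and $\pi$ is standard, then every regular solution of (1) equals $v^\pi$ (Li et al., 2026a, Theorem 3.5 and Proposition B.5).

## 3 Fixed Points When the Integral Is Finite

### 3.1 Main Results

Our targets are *rippled Gaussians*,
$$\pi(x)\propto e^{-2x_1^2-8x_2^2}\prod_{i=1}^n\bigl(1+\eta\cos(k_i\,\nu\cdot x)\bigr),\qquad \nu=\frac{(1,-2)}{\sqrt5},\quad\eta=10^{-3}.\tag{2}$$
They are standard targets with globally Lipschitz scores.

**Theorem 3.1.** *There are a target $\pi$ of the form (2) and constants $c,\varepsilon>0$ with the following property. Suppose that*
$$\frac1{1+\varepsilon u}\le\ell(u)\le1\quad\text{for all }u>0,\tag{3}$$
*and that $T<\infty$. Then (1) has a regular solution for each integer $1\le j\le cT$. The terminal laws $\rho^{(j)}$ are distinct, and $\mathrm{TV}(\rho^{(j)},\pi)\ge cj/T$.*

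*The same holds if sampling starts at a finite level $\bar u>1$ with $y\sim\gamma$. In that case the integral defining $T$ ends at $\bar u$.*

The target does not depend on the schedule. Rescaling it removes the smallness requirement in (3).

**Corollary 3.2.** *Let $d\ge2$, and suppose that $\zeta_t/\lambda_t\le C_0\beta_t^2/\alpha_t^2$ on $(0,1)$. The following are equivalent.*

1. *$T=\infty$.*
2. *For every standard target on $\mathbb R^d$, every regular solution of (1) equals $v^\pi$.*

*If $T<\infty$ and $d$ is allowed to grow, wrong solutions exist at total variation distance arbitrarily close to one.*

The next statement changes one exponent in the schedule of Li et al.

**Corollary 3.3.** *Let $\alpha_t=t$, $\beta_t=1-t$, $\lambda_t=t^2$ and $\zeta_t=\min\{Ct^{2-p},(1-t)^2\}$. There are a planar target and a constant $c>0$, independent of $C$ and $p$, for which the regular solution is unique at $p=0$, while for $0<p\le1$ there are at least $\lfloor c/((1+C)p)\rfloor$ wrong ones.*

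### 3.2 Why Half Turns Matter

Let $\rho$ be even, with enough exponential moments. Taylor expansion for $u\ge1$ and $|\theta|\le1$ gives
$$s_u^\rho=-\theta+\ell M(\rho)\theta+e_u^\rho,\qquad M(\rho)=I+\mathbb E_\rho[b(X)X^\top],\qquad |e^\rho_u|\lesssim|\theta|^3+|\theta|/u.\tag{4}$$
At high noise levels, the flow therefore acts on $y$ essentially as $e^{TM(\rho)}$. Since $M(\pi)=0$, a large $T$ usually amplifies any error in $\rho$.

The exception is $M(\rho)\approx hJ$ with $J^2=-I$ and $hT$ a multiple of a half turn. Then $e^{TM(\rho)}\approx\pm I$, which preserves the source. We use the small deviation from $\pm I$ to recreate the error that caused the rotation.

If both $\rho$ and $\pi$ are Gaussian, then $M(\rho)$ has real eigenvalues and no rotation occurs. Ripples remove this obstruction by impeding the probability current in one direction.

## 4 Conclusion

For the schedules considered here, the divergence condition is the exact boundary for uniqueness in SCF, and a large finite integral does not substitute for it. The result concerns exact solutions of the population equation. We do not determine whether training is attracted to the wrong ones, and our constants are not explicit. Dimension one and log-concave targets remain open.

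## A Related Work

**Uniqueness for self-trained samplers.** The closest result is the theorem quoted in Section 2.2. Havens et al. (2025) prove uniqueness for Adjoint Sampling under an additional projection condition. Li et al. (2026b) prove it for Flow Sampling among canonical models, meaning those that equal the ideal model of their own terminal law. Our wrong solutions are not canonical. We know of no earlier construction of an exact wrong solution of the SCF equation.

**Score identities and blindness.** The mixture in (1), and weights of the form $\ell=1/(1+Cu)$, appear in De Bortoli et al. (2024). Score-based losses can be nearly insensitive to the weights of separated modes (see Grenioux and Noble, 2026). That effect gives small residuals, whereas ours vanish.

**Tools.** Rotational fields that preserve marginals are well known (see Obzherin and Khrulkov, 2026). Here the rotation is forced by (1) and changes the terminal law. We use the heat-flow transport of Kim and Milman (2012), the lamination theorem of Murat and Tartar (1997), and collective compactness (Anselone, 1971). The factor in (2) is a classical Riesz product.

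## B Proofs of Theoretical Results

### B.1 Notation

Write $\langle z\rangle=(1+|z|^2)^{1/2}$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ with $(\sigma_1,\sigma_2)=(\frac12,\frac14)$. Let $\gamma_A$ be the density of $\mathcal N(0,A)$. For a measure $\rho$, put $\rho_u=\rho*\gamma_{uI}$. For a matrix $B$, put $q_B(\xi)=\xi^\top B\xi-\operatorname{tr}B$.

A target (2) has the form $\gamma_\Sigma g$, where $g$ is a finite cosine sum bounded away from zero. Thus $b(x)=-\Sigma^{-1}x+O(1)$. Also $\pi_u=\gamma_{\Sigma+uI}\,g_u$, where $g_u$ arises from the substitution
$$\cos(k\nu\cdot x)\mapsto e^{-k^2u\,\nu^\top P_u\nu/2}\cos(k\nu\cdot P_uz),\qquad P_u=\Sigma(\Sigma+uI)^{-1}.\tag{5}$$
Hence $\pi_u\asymp\gamma_{\Sigma+uI}$, and uniformly in $z$,
$$H_u:=-\nabla^2\log\pi_u=(\Sigma+uI)^{-1}+O((1+u)^{-2}).$$

Let $\Psi_u(\xi)$ be the ideal trajectory with $\Psi_u(\xi)/\sqrt u\to\xi$ as $u\to\infty$, and let $S_u=\Psi_0\circ\Psi_u^{-1}$. Since $\partial_u\nabla\Psi_u=\frac12H_u\nabla\Psi_u$, these maps are bi-Lipschitz and $v^\pi$ is regular. The matrices $\mathsf a_u=(\nabla\Psi_u^\top\nabla\Psi_u)^{-1}$ satisfy
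$$\pm\partial_u\mathsf a_u\le\|H_u\|_\infty\mathsf a_u,\qquad u\,\mathsf a_u=I+O(1/u).\tag{6}$$

### B.2 A Target with a Rotating Response

Let $\mathcal H^0$ and $\mathcal H^1$ be the even, mean-zero functions in $L^2(\gamma)$ and $H^1(\gamma)$, and let $\mathcal H^{-1}$ be the dual of $\mathcal H^1$. Define
$$\langle A_uF,G\rangle=\int\nabla F^\top\mathsf a_u\nabla G\,d\gamma.$$
We identify functions of the data with functions of $\xi$ through $\Psi_0$. By the heat equation, $F_u(\xi)=\mathbb E_\pi[f|z=\Psi_u(\xi)]$ solves
$$2\partial_uF_u=-A_uF_u,\qquad F_0=f.$$

**Proposition B.1.** *The formula*
$$\mathcal Gf=\lim_{U\to\infty}\frac12\Bigl(\int_0^UF_u\,du-\log U\,\lim_{u\to\infty}uF_u\Bigr)$$
*defines a Fredholm operator $\mathcal H^{-1}\to\mathcal H^1$ of index zero.*

*Proof.* For large $u$, put $t=\log u$ and $Y=uF_u$. By (6),
$$\dot Y=-(\mathsf N/2-1)Y+E_tY,\qquad\|E_t\|_{1\to-1}\le Ce^{-t},$$
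where $\mathsf N$ is the Hermite number operator. Split $Y=Y_2+Y'$ into degree two and degrees at least four. For large $t$,
$$\|\dot Y_2\|\le Ce^{-t}\|Y\|_1,\qquad\frac d{dt}\bigl(e^t\|Y'\|^2\bigr)+\tfrac18e^t\|Y'\|_1^2\le Ce^{-t}\|Y_2\|^2.$$
Thus $Y$ has a limit $Y_\infty$, and $\int_0^\infty e^t\|Y-Y_\infty\|_1^2dt\le C\|F_1\|^2$. For any $u_0>0$, the part of $\mathcal Gf$ coming from $u\ge u_0$ is therefore a bounded linear function of $F_{u_0}\in\mathcal H^0$.

Choose $u_0$ with $\int_0^{u_0}\|H_u\|_\infty du\le1/100$, and use $A_{u_0}$ to norm $\mathcal H^{\pm1}$. For $f\in\mathcal H^0$, put $\Phi_u=\frac12\int_0^uF$. Integration by parts gives
$$F_u+A_u\Phi_u=f+\mathcal D_uf,\qquad\mathcal D_uf:=\int_0^u\dot A_w\Phi_w\,dw.\tag{7}$$
Pairing with $F_u=2\dot\Phi_u$ and integrating yields
$$\int_0^u\|F\|^2+\langle A_u\Phi_u,\Phi_u\rangle+\int_0^u\langle\dot A\Phi,\Phi\rangle=2\langle f+\mathcal D_uf,\Phi_u\rangle.$$
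With (6), this implies
$$\sup_{u\le u_0}\|\Phi_u\|_1\le3\|f\|_{-1},\qquad\|\mathcal D_{u_0}f\|_{-1}\le\tfrac12\|f\|_{-1},\qquad\int_0^{u_0}\|F\|^2\le C\|f\|_{-1}^2.$$
We also have $\partial_u\|F\|^2=-\langle AF,F\rangle$ and $\partial_u\langle AF,F\rangle\le\|H_u\|_\infty\langle AF,F\rangle$. Hence $\|F_{u_0}\|_1\le C\|f\|_{-1}$.

All these maps therefore extend to $\mathcal H^{-1}$, and $f\mapsto F_{u_0}\in\mathcal H^0$ is compact. Finally,
$$A_{u_0}\mathcal Gf=(I+\mathcal D_{u_0})f+\mathcal CF_{u_0}\tag{8}$$
with $\mathcal C:\mathcal H^0\to\mathcal H^{-1}$ bounded. This is an invertible operator plus a compact one. ∎

**Proposition B.2.** *Suppose that $\mathcal G$ is invertible for $\pi$, and let $\pi^k\propto\pi\,(1+\eta\cos(k\nu\cdot x))$. Then $\mathcal G^k$ is invertible for large $k$. As $k\to\infty$, its inverse converges strongly to $\mathcal G^{-1}$, and $\Psi_0^k\to\Psi_0$ locally uniformly.*

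*Proof.* Put $u=w/k^2$ in (5). For $u\le1$, the quantity $k^{-2}\|H_u^k-H_u\|_\infty$ is dominated by $Ce^{-cw}$. Its upper limit is at most
$$\sup_x\bigl|\partial_x^2\log(1+\eta e^{-w/2}\cos x)\bigr|\le2\eta e^{-w/2}.$$
Consequently,
$$\limsup_k\int_0^1\|H_u^k-H_u\|_\infty du\le4\eta.\tag{9}$$
So one $u_0$ serves all large $k$ in the preceding proof, with uniform bounds.

Formula (5) also gives $\int_0^1\|\nabla\log(\pi^k_u/\pi_u)\|_\infty du\to0$. On each $[u_1,\infty)$ with $u_1>0$, it gives $(1+u)^2\|H_u^k-H_u\|_\infty\to0$ uniformly. The flows therefore converge, $\mathsf a_u^k\to\mathsf a_u$ uniformly for each $u>0$, and $\mathcal C^k\to\mathcal C$ in norm.

For fixed $f\in\mathcal H^0$, the difference $F^k-F$ solves a parabolic equation whose source tends to zero in $L^2(0,u_0;\mathcal H^{-1})$. By the energy estimate, (7) and density, the maps $f\mapsto F_{u_0}^k$ and $\mathcal D_{u_0}^k$ converge strongly.

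Now let $f_k$ be bounded with $\mathcal G^kf_k\to q$. The corresponding $F_{u_0}^k$ converge along a subsequence. By (8), $f_k$ converges along it, necessarily to $\mathcal G^{-1}q$. The case $q=0$ gives a uniform lower bound on $\mathcal G^k$. Invertibility follows because the index is zero, and the general case gives strong convergence of the inverses. ∎

When $\mathcal G$ is invertible, define the *response* to a symmetric matrix $B$ by
$$r_B=A_0^{-1}\mathcal G^{-1}q_B,\qquad\mathcal RB=-\mathbb E_\pi[\nabla r_B(X)X^\top].$$
For $\omega\in\mathbb R^4$, put $a=(1+\omega_1^2+\omega_2^2)^{1/2}$ and
$$J(\omega)=\begin{pmatrix}\omega_1&\omega_2-a\\\omega_2+a&-\omega_1\end{pmatrix},\qquad B(\omega)=\omega_3I+\omega_4\operatorname{sym}J(\omega).$$
Here $\operatorname{sym}J=(J+J^\top)/2$. Note that $J^2=-I$.

**Proposition B.3.** *For some target (2), $\mathcal G$ is invertible and $\Gamma(\omega):=\mathcal RB(\omega)-J(\omega)$ has a zero $\omega_*$ with invertible derivative.*

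*Proof.* For $\pi=\gamma_\Sigma$, the operator $\mathcal G$ is diagonal in the Hermite basis, with positive multipliers in degrees at least four. For quadratic $f$ and $V=\frac12\mathbb E[fXX^\top]$,
$$F_u=\sum_{i,j}\frac{V_{ij}(\xi_i\xi_j-\delta_{ij})}{\sqrt{(\sigma_i^2+u)(\sigma_j^2+u)}}.$$
Hence $\mathcal Gf=q_B$ with $B_{ij}=d_{ij}V_{ij}$ and $d_{ij}=\log\frac2{\sigma_i+\sigma_j}$. Explicitly,
$$d_{11}=\log2,\qquad d_{22}=\log4,\qquad d_{12}=\log\tfrac83.$$
So $\mathcal G$ is injective, and thus invertible. Denote this Gaussian solution by $f_B$.

Fix $n$ with $\varkappa:=(1-\eta^2)^{n/2}<2/27$. Apply Proposition B.2 $n$ times, choosing each frequency large after the previous ones. This gives a sequence of targets $\gamma_\Sigma g$ with invertible $\mathcal G$, along which
$$g\overset*\rightharpoonup1,\qquad 1/g\overset*\rightharpoonup1/\varkappa,\qquad\mathcal G^{-1}q_B\to f_B\text{ in }\mathcal H^{-1},\qquad\Psi_0\to\Sigma^{1/2}.$$
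The functions $g$ are uniformly bounded above and below. By (9), the maps $\Psi_0$ are uniformly bi-Lipschitz. So $r_B$ is bounded in $H^1(\gamma_\Sigma)$, and
$$-\nabla\cdot(\gamma_\Sigma g\nabla r_B)\to\gamma_\Sigma f_B\quad\text{in }H_{\rm loc}^{-1}.$$

We use the lamination theorem of Murat and Tartar for these coefficients, which depend only on $\nu\cdot x$. It states that if $r\rightharpoonup r_0$ in $H^1_{\rm loc}$ and $\nabla\cdot(g\nabla r)$ is precompact in $H_{\rm loc}^{-1}$, then
$$g\nabla r\rightharpoonup K\nabla r_0,\qquad K=I-(1-\varkappa)\nu\nu^\top.$$
The Gaussian weight only contributes a term bounded in $L^2_{\rm loc}$, so the theorem applies. The limit solves $-\nabla\cdot(\gamma_\Sigma K\nabla r_0)=\gamma_\Sigma f_B$ and is therefore quadratic.

It follows that $\mathcal RB\to\mathcal R_0B=-K\nabla^2r_0\,\Sigma$. This matrix is characterized by two conditions: its symmetric part is $-V$, and $(\mathcal R_0B)\Sigma^{-1}K$ is symmetric.

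After an invertible linear change of equations, $\mathcal R_0B(\omega)=J(\omega)$ becomes
$$(d_{11}+\omega_4)\omega_1=-\omega_3,\quad(d_{22}+\omega_4)\omega_1=\omega_3,\quad(d_{12}+\omega_4)\omega_2=0,\quad a=a_1\omega_1+a_2\omega_2,$$
where $a_2$ is a constant and
$$a_1=\frac{5K_{12}}{K_{11}+4K_{22}}=\frac{10(1-\varkappa)}{8+17\varkappa}>1.$$
There is a solution with $\omega_1=(a_1^2-1)^{-1/2}$, $\omega_2=0$ and $\omega_4=-\log\sqrt8$. Up to sign, the Jacobian determinant there is
$$2\omega_1\bigl(\log\tfrac83-\log\sqrt8\bigr)(a_1^{-1}-a_1)\ne0.$$
This nondegenerate zero persists far enough along the sequence. ∎

### B.3 The Nonlinear Expansion

Fix this target. Choose a closed ball $\mathcal B$ around $\omega_*$ that $\omega\mapsto\omega-\Gamma'(\omega_*)^{-1}\Gamma(\omega)$ maps into the concentric ball of half the radius.

Put $|x|_*^2=x^\top\Sigma x$ and $W(x)=e^{\Lambda|x|_*}$, with $\Lambda$ a large constant fixed below. Let $\mathcal X$ be the space of even signed measures of mass zero, with norm $\|\delta\|=\int W\,d|\delta|$. Define
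$$M[\delta]=\int b(x)x^\top d\delta,\qquad Q_B=(\Psi_0)_\#(q_B\gamma).$$
Thus $M(\rho)=M[\rho-\pi]$.

Write $\pi_\circ=3.14\ldots$ for the circle constant. For an integer $j\ge1$ and $\omega\in\mathcal B$, set
$$h=\frac{j\pi_\circ}T,\qquad\hat M=hJ+\frac hT(\omega_3I+\omega_4J),\qquad t_u=\frac12\int_1^u\ell(w)\frac{dw}w.$$
For small $h$, the matrices $G_u=e^{(T-t_u)\hat M}$, $u\ge1$, and their inverses are uniformly bounded. Since $J^2=-I$,
$$G_u=\pm\exp\bigl(h(\omega_3I+\omega_4J)-t_u\hat M\bigr)=\pm\bigl(I+O(h\log 2u)\bigr).\tag{10}$$

**The auxiliary flow.** Fix $N\ge1$ and $U\ge2$. Let $\rho=\pi+\delta$ be an even probability measure with $\|\delta\|\le Nh$. Take a smooth, odd, compactly supported $\chi$ with $\chi(\theta)=\theta$ for $|\theta|\le1$. Run the sampler with
$$\hat s_u=s_u^\rho+\mathbf 1_{u>U}\,\ell\,(\hat M-M[\delta])\chi(\theta),$$
and at $u=U$ multiply the state by $\exp(t_U(\hat M-M[\delta]))$. Both modifications disappear when $M(\rho)=\hat M$.

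The flow is well defined. Near $u=\infty$, the equation for $y$ has a local Lipschitz constant $O(\ell/u+u^{-2})$, which is integrable. At finite $u$, the posterior mean of $|X-z|^2$ increases with $u$, so
$$\mathbb E_\rho[|X-z|^2|z]\le|z|^2+C,\qquad|m^\rho|^2\le2z\cdot m^\rho+C.\tag{11}$$
With (3), this gives $|\hat s_u|\le C\langle z\rangle$.

Let $\rho'$ be the output law and $\hat S_u(z)$ the endpoint from $(u,z)$. Put
$$\Omega_u=W\circ\hat S_u,\qquad\bar y=z/\sqrt{1+u},\qquad R=C_R\sqrt{\log(1/h)}.$$
The constant $C_R$ depends only on $\pi$ and $\mathcal B$. It is large enough that the Gaussian tails beyond $R$ appearing below are $O(h^2)$. Thresholds for "small $h,\varepsilon$" may depend on all previously fixed constants.

**Proposition B.4.** *Fix $\tau>0$. For small $h$ and $\varepsilon$:*

1. *$|\hat S_u(z)|\le\tau|\bar y|^2+C_\tau$ for all $u,z$.*
2. *$|\hat S_u(z)|_*\le(1-c_1\min\{u,1\})|z|_*$ if $|z|\ge C_1(1+u)$ and $|\bar y|\le R$.*

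*The constants $C_\tau,C_1$ and $c_1\le\frac12$ do not depend on $\Lambda,N,U$. The ideal maps $S_u$ satisfy both bounds without the restriction $|\bar y|\le R$.*

*Proof.* Let $r=c\min\{|z|/(1+u),R\}$ with $c$ small. The unit ball centered at $rz/|z|$ has $\rho$-mass at least $e^{-C(1+r^2)}$, because its $\pi$-mass exceeds $2Nh$.

The function $Z(\theta)=\log\int e^{\theta\cdot x-|x|^2/2u}d\rho$ is convex, and $Z(0)\le0$. For $r\ge4$, it follows that
$$z\cdot m^\rho\ge uZ(\theta)\ge(r-1)|z|-\tfrac12(r+1)^2-Cu(1+r^2)\ge r|z|/2.$$
By (3) and (11),
$$\Sigma z\cdot\hat s_u\le-\frac\ell2\,z\cdot m^\rho+C\ell\langle z\rangle-\frac{1-\ell}{2u}|z|_*^2.$$
Hence, for some $c_0\in(0,1)$,
$$\frac{d|z|_*}{du}\ge c_0\min\Bigl\{\frac{|z|_*}{1+u},R\Bigr\}\quad\text{whenever }|z|_*\ge C(1+u).\tag{12}$$
Comparison with this scalar equation proves the second claim. The multiplication at $U$ costs only a factor $1+o(1)$.

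For the first claim, follow the trajectory while $|\theta|$ is below a small constant and $u$ is above a large one. By (4), $|\theta|$ grows at least like $u^{-1/4}$, so $\int(|\theta|^2+1/u)\,du/u$ is bounded on this stretch. The linear propagator is bounded too. Thus $|y|$ grows by at most a constant factor.

At the exit time $u_1$, put $r_1=\max\{|z_{u_1}|_*,C(1+u_1)\}$. In terms of the initial $\bar y$,
$$r_1^2/(1+u_1)\le C\langle\bar y\rangle^2.$$
Fix a large $\Theta$. If $r_1\ge\Theta(1+u_1)$, the endpoint has $*$-norm at most $r_1\le C\langle\bar y\rangle^2/\Theta$. Otherwise (12) bounds that norm by
$$r_1(\Theta/R)^{c_0/(1-c_0)}+\Theta(1+u_1)^{1-c_0}.$$
Choosing $\Theta$ large and then $h$ small proves the claim. The same argument applies to the ideal flow with arbitrarily large $R$. ∎

Call an operator *elementary* if it is a finite sum of maps $\delta\mapsto(\int\varphi\,d\delta)\,\psi\pi$, with even $\varphi,\psi\in C_c$ and $\int\psi\,d\pi=0$.

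**Proposition B.5.** *For large $\Lambda$, there is a norm limit $\mathcal K$ of elementary operators on $\mathcal X$ with the following properties.*

1. *$I-\mathcal K$ is invertible, and $M[(I-\mathcal K)^{-1}Q_B]=\mathcal RB$.*
2. *For all $N\ge1$ and $\tau>0$, there is $U$ such that, for small $h$ and $\varepsilon$,*
$$\mathcal E:=\rho'-\pi-\mathcal K\delta-hQ_{B(\omega)}$$
*satisfies $\|\mathcal E\|\le(N/4+\tau)h$ and $\|\mathcal E\|_{\rm TV}\le\tau h$, uniformly in $\rho$ and $\omega$.*

*Proof.* **Step 1: Duhamel's formula.** Put $\Delta=s_u^\rho-s_u^\pi$ and $\mu_u=\nabla\cdot(\pi_u\Delta)$. For $u>U$, change variables by $z=G_u\tilde z$. The field and its source term become
$$\tilde s_u(\tilde z)=G_u^{-1}\bigl(\hat s_u(z)-\ell\hat Mz/u\bigr),\qquad\tilde\mu_u=\nabla\cdot\bigl(\pi_u(\tilde s_u-s_u^\pi)\bigr).$$
Subtracting the continuity equations gives
$$\rho'-\pi=(\hat S_{U^-})_\#(E_\#\pi_U-\pi_U)-\frac12\int_0^U(\hat S_u)_\#\mu_u\,du-\frac12\int_U^\infty(\hat S_uG_u)_\#\tilde\mu_u\,du,\tag{13}$$
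where $E=e^{t_U(\hat M-M[\delta])}G_U$. One first uses compact $u$-intervals and then passes to the weak limit. The estimates below give absolute convergence.

**Step 2: Posterior differences.** The function $b_u(x)=\ell b(x)+(1-\ell)x/u$ is uniformly Lipschitz, and
$$\Delta=(\mathbb E_\rho-\mathbb E_\pi)[b_u|z],\qquad\nabla\Delta=u^{-1}(\operatorname{Cov}_\rho-\operatorname{Cov}_\pi)(b_u,X|z).$$
Call $z$ a *hole at level $u$* if $\rho_u(z)<\pi_u(z)/2$. At a hole, $\pi_u\le4|\delta|_{2u}$.

Away from holes, we have $|\delta|_u\le3\rho_u$, and we use
$$\bigl|(\mathbb E_\rho-\mathbb E_\pi)[\varphi|z]\bigr|\le\frac1{\rho_u(z)}\int\bigl|\varphi(x)-\mathbb E_\pi[\varphi|z]\bigr|\,\gamma_{uI}(z-x)\,d|\delta|(x).\tag{14}$$
For covariances, center at the $\pi$-posterior means and bound the product of the two mean differences by Cauchy–Schwarz. Powers of $|x-z|/\sqrt u$ are absorbed by doubling the kernel variance. Using (11) at holes, we obtain
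$$\pi_u(|\Delta|+|\nabla\Delta|)\le C\langle z\rangle^2\min\{\pi_u,|\delta|_{2u}\}\qquad(|z|\ge u\ge1).\tag{15}$$

**Step 3: High noise.** Suppose $u>U$ and $|z|\le u$. The remainder in (4) satisfies $|\nabla_\theta e|\lesssim|\theta|^2+1/u$ and $|\nabla_\theta^2e|\lesssim|\theta|$. The difference $e^\rho-e^\pi$ satisfies the same bounds as $e$, with an extra factor $\|\delta\|$. By (10),
$$|\tilde\mu_u|\le C(N+\log u)\,h\,u^{-2}\langle y\rangle^4\pi_u(\tilde z).$$
By Proposition B.4(1), this region contributes $O(Nh\log U/U)$ to the norm of (13).

Next suppose $|z|\ge u\ge1$ and $|\bar y|\le R$. Then
$$\Omega_u(z)\gamma_{2uI}(z-x)\le Ce^{-c|z|}W(x).\tag{16}$$
For $|z|\ge C\Lambda u$, this follows from Proposition B.4(2) and $\Lambda|z-x|\le|z-x|^2/4u+\Lambda^2u$. For smaller $|z|$, it follows from Proposition B.4(1), by considering $|x|\ge|z|/2$ and $|x|<|z|/2$ separately.

In this region $u\le2R^2$, so $\pi_u(\tilde z)\asymp\pi_u(z)$. By (10) and (15), both sources are bounded by $C\langle z\rangle^4(|\delta|_{2u}+Nh\pi_u)$. The part with $u>U$ therefore contributes $O(Nhe^{-cU})$. For $L\ge U$, the part with $u\le U$ and $|z|\ge L$ contributes $O(Nhe^{-cL})$.

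Finally, if $|z|\ge u\ge1$ and $|\bar y|>R$, then $u,|z|\le2|\bar y|^2$. The Gaussian tail of $\pi_u$ and Proposition B.4(1) give a contribution $O(h^2)$.

**Step 4: Low noise.** For $u\le1$, define
$$w=u+\langle z\rangle^{-3/2},\qquad D_u(z)=(1+w\langle z\rangle^2)\bigl(|\delta|_{2u}+|\delta|_{2w}\bigr)(z).$$
Comparison with $\gamma_\Sigma$ gives $\mathbb E_\pi[|X-z|^2|z]\le Cu(1+u|z|^2)$, and the same bound holds at level $w$. Away from holes, (14) then gives
$$|\mu_u|+\pi_u|\nabla(m^\rho-m^\pi)|+\pi_u\langle z\rangle|m^\rho-m^\pi|\le CD_u.$$

At a hole, we claim that $\pi_u\langle z\rangle\mathbb E_\rho[|X-z|\,|z]\le CD_u$. If $z$ is not a hole at level $w$, monotonicity in the noise level gives
$$\mathbb E_\rho[|X-z|^2|z]\le Cw\bigl(1+w|z|^2+|\delta|_{2w}/\pi_w\bigr),$$
and the claim follows from $\pi_u\le C\pi_w$. If $z$ is also a hole at level $w$, then $\pi_u\le Ce^{-c\langle z\rangle^{1/2}}|\delta|_{2w}$, and (11) suffices.

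For the covariance at a hole, use
$$|\operatorname{Cov}_\rho(b_u,X|z)|/u\le C\,\nabla\cdot m^\rho,\qquad 0\le\nabla\cdot m^\pi\le C.$$
Altogether, $|\mu_u|\le CD_u+C'\pi_u\nabla\cdot(m^\rho-m^\pi)$ everywhere. Integrating by parts against a weight $\phi\ge0$ yields
$$\int\phi|\mu_u|\le C\int\bigl(\phi+|\nabla\phi|/\langle z\rangle\bigr)D_u.\tag{17}$$
Here $C$ does not depend on $\Lambda$ or $N$.

Take $L\gg\Lambda^2$. Let $\phi=e^{\Lambda(1-c_1u)|z|_*}$ on $|z|\ge2L$, cut off to vanish on $|z|\le L$. By Proposition B.4(2), $\Omega_u\le\phi$ for $2L\le|z|\le R$. The kernel multiplying $d|\delta|(x)$ in (17) is supported on $|z|\ge L$, where it is at most
$$CW(x)\bigl(|z|^{1/2}+u|z|^2\bigr)e^{-c\Lambda u|z|}(\gamma_{4uI}+\gamma_{4wI})(z-x).$$
Where $|z|\asymp|x|$, integrate first in $z$ and then in $u$. Elsewhere the Gaussian factors are exponentially small. The total contribution is at most
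$$C(\Lambda^{-2}+L^{-1/2})Nh.$$
We fix $\Lambda$ so that $C\Lambda^{-2}\le1/4$. Without the weight $\Omega_u$, the contribution is $O(Nhe^{-cL})$.

For $|z|>R$, use $|\mu_u|\le C\pi_u(\langle z\rangle^2+\nabla\cdot m^\rho)$ and integrate by parts to obtain $O(h^2)$. By (17), the region $|z|\le2L$, $u\le u_1$ contributes at most $C_Lu_1Nh$.

**Step 5: The linear part.** On the remaining compact region $u_1\le u\le U$, $|z|\le2L$, we have, as $h,\varepsilon\to0$,
$$\mu_u=\nabla\cdot\Xi_u+o(h),\qquad\Xi_u(z)=\int\bigl(b(x)-s_u^\pi(z)\bigr)\gamma_{uI}(z-x)\,d\delta(x).$$
The functions $\nabla\cdot\Xi_u/h$ are bounded and equicontinuous there. We separate this region from the others by a continuous cutoff.

Below level $U$, we have $\hat S_u\to S_u$ locally uniformly. The preceding estimates also give $\|(\hat S_u)_\#\pi_u-\pi\|=O(h)$. For $\varphi\in C_c$,
$$(\hat S_u)_\#\bigl((\varphi\circ\hat S_u)\pi_u\bigr)=\varphi\,(\hat S_u)_\#\pi_u.$$
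Hence the pushforwards of a continuous, compactly supported density under $\hat S_u$ converge in norm to its pushforward under $S_u$. We may therefore replace $\hat S_u$ by $S_u$ on the compact region, at cost $o(h)$.

By (10), $E=\pm(I+h(\omega_3I+\omega_4J)-t_UM[\delta]+O(h^2))$. The sign is irrelevant because $\pi_U$ is even. Use the same replacement, with tails controlled by Proposition B.4(1), and note that $t_U\to\frac12\log U$. The first term of (13) becomes
$$hQ_{B(\omega)}-\tfrac12\log U\,Q_{M[\delta]}+O(Nh\log U/U)+o(h).$$

Define
$$\mathcal K\delta=-\frac12\lim_{U\to\infty}\Bigl(\int_0^U(S_u)_\#\nabla\cdot\Xi_u\,du+\log U\,Q_{M[\delta]}\Bigr).\tag{18}$$
For $u\ge1$ and $|z|\le u$, with $z=\Psi_u(\xi)$, Taylor expansion gives
$$\nabla\cdot\Xi_u/\pi_u=-q_{M[\delta]}(\xi)/u+O(\|\delta\|u^{-2}\langle\xi\rangle^4).$$
For $|z|\ge u\ge1$, we have $|\nabla\cdot\Xi_u|\le C\langle z\rangle^2|\delta|_{2u}$, and (16) holds for the ideal flow. So (18) converges in operator norm.

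For $u\le1$, direct differentiation gives $|\nabla\cdot\Xi_u|\le C(1+\sqrt u|z|)|\delta|_{2u}$. The computation of Step 4 bounds the part with $|z|\ge L$ by $CL^{-1/2}\|\delta\|$. Up to an arbitrarily small operator norm, $\mathcal K$ thus has a continuous, compactly supported kernel. It is therefore a limit of elementary operators.

Choosing $U$, then $L$, then $u_1$, and finally $h,\varepsilon$ proves the second assertion.

**Step 6: Identification.** Let $\delta=\pi r$, where $r$ is smooth and constant outside a compact set. Put $r_u=\mathbb E_\pi[r|z]$. Integration by parts gives
$$\Xi_u=\pi_u\nabla r_u-(\pi\nabla r)_u,\qquad M[\pi r]=-\mathbb E_\pi[\nabla r\,X^\top].$$
In the coordinate $\xi$, we get $\nabla\cdot\Xi_u/\pi_u=2\partial_ur_u+F_u$, where $F_0=A_0r$. The logarithmic terms in (18) and in the definition of $\mathcal G$ must agree, since both limits exist. Thus
$$(I-\mathcal K)(\pi r)=\pi\,\mathcal GA_0r.$$
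This extends to $r\in\mathcal H^1$ by continuity. So $I-\mathcal K$ has dense range on the absolutely continuous measures in $\mathcal X$, a closed subspace containing the range of $\mathcal K$. The Fredholm alternative gives invertibility, and $(I-\mathcal K)^{-1}Q_B=\pi r_B$. ∎

### B.4 Regularity of Fixed Points

**Proposition B.6.** *If $\rho'=\rho$ and $M(\rho)=\hat M$, then the field (1) is regular.*

*Proof.* The auxiliary flow is now the true flow. Write $X(\xi)$ for its endpoint.

**Growth.** Let $u\ge1$. By evenness, $z\cdot m^\rho\ge0$. Using (4) for $|\theta|\le1$, and (3), (11) and Young's inequality otherwise, we obtain for small $\varepsilon$
$$-\frac d{du}\log|y|_*\le C\Bigl(\frac\ell u+\frac1{u^2}\Bigr)+\frac1u\min\Bigl\{\frac1{20},\frac{C|m^\rho|}{|z|}\Bigr\}.\tag{19}$$

Suppose $|X(\xi)|\le A\langle\xi\rangle^{1+p}$ with $A\ge1$ and $0\le p\le1$. Proposition B.4 gives this with $p=1$.

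Put $\bar m=\mathbb E_\rho[|X|\,|z]$. The posterior law of $\xi$ has relative entropy at most $|\theta|\bar m+C$ with respect to $\gamma$. By the entropy variational inequality, $\mathbb E[|\xi|^2|z]\le4|\theta|\bar m+C$. Since $|\theta|\bar m\le C\langle y\rangle^2$ by (11),
$$\bar m^2\le CA^2\langle y\rangle^{2p}(1+|\theta|\bar m).$$
Combined with Taylor expansion for $|\theta|\le1$, this gives $|m^\rho|\le CA^2\langle y\rangle^{2p}|\theta|$.

Let $Y=\sup_{u\ge1}\langle y_u\rangle$ along a trajectory. Integrating (19) gives
$$Y\le C_T\langle\xi\rangle A^{1/10}Y^{p/10}.$$
Since $|X|\le CY$, the pair $(A,p)$ can be replaced by $(C_T'A^{1/9},p/5)$. Iteration yields $|X(\xi)|\le C_T''\langle\xi\rangle$, and hence $|m^\rho|\lesssim|\theta|$.

Consequently, $|dy/du|\lesssim(\ell/u+u^{-2})|y|$ for $u\ge1$. For $u\le1$, we have $|s_u^\rho|\le C\langle z\rangle$. Together these give the required growth bound on $v$. They also show that the flow to any level $u>0$ is a $C^2$ diffeomorphism onto $\mathbb R^2$.

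**The terminal density.** Fix a trajectory with $z_1$ in a compact set, and put
$$V(u)=\int_u^1\sup_{|z-z_w|\le\sqrt w}|\nabla s_w^\rho|\,dw.$$
Trajectories starting within $\sqrt u\,e^{-V(u)}$ of $z_1$ end within $C\sqrt u$ of $z_u$. They carry mass at least $cue^{-2V(u)}$. For $|z-z_u|\le\sqrt u$, the Gaussian likelihood therefore gives
$$\mathbb E_\rho[|X-z|^p|z]\le C\bigl[u(1+V(u)+\log(1/u))\bigr]^{p/2},\qquad p=2,3.$$
The case $p=2$ implies $-V'\le C(1+V+\log(1/u))$, so $V$ is bounded. The case $p=3$ gives $|\nabla^2s_u^\rho|\le Cu^{-1/2}\log^{3/2}(e/u)$, which is integrable.

The endpoint map is thus a local $C^2$ diffeomorphism. It is proper by the growth bounds, so it is a diffeomorphism of $\mathbb R^2$. Hence $\rho$ has a positive $C^1$ density. ∎

### B.5 Proofs of the Main Results

**Proof of Theorem 3.1.** Fix $N\ge1$ larger than $4\sup_{\mathcal B}\|(I-\mathcal K)^{-1}Q_{B(\omega)}\|$. Choose an elementary $\mathcal K_0$ close to $\mathcal K$. Then $\mathcal F=(I-\mathcal K_0)^{-1}-I$ is elementary.

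Let $\mathcal P$ be the set of even probability measures with $\|\rho-\pi\|\le Nh$. It is convex and weakly compact. For $(\rho,\omega)\in\mathcal P\times\mathcal B$, define $\varphi$ by $\varphi\pi=\mathcal F(\rho'-\rho)$, and put
$$\rho^+=\Bigl(1+\varphi-\int\varphi\,d\rho'\Bigr)\rho',\qquad\omega^+=\omega-\Gamma'(\omega_*)^{-1}\frac{M(\rho^+)-\hat M}h.$$
Since $\|\varphi\|_\infty=O(h)$, the measure $\rho^+$ is a probability measure. The map is weakly continuous, because the fields converge locally uniformly for $0<u<\infty$ and have uniform integrable bounds at both ends.

By Proposition B.5,
$$\rho^+-\pi=(I+\mathcal F)\bigl(hQ_{B(\omega)}+(\mathcal K-\mathcal K_0)\delta+\mathcal E\bigr)+O(h^2).$$
Here $\|\mathcal F\mathcal E\|\le C_{\mathcal F}\tau h$. The two bounds on $\mathcal E$ also make $M[\mathcal E]/h$ arbitrarily small when $\tau$ is small.

Choose $\mathcal K_0$, then $\tau$ and $U$, and then the thresholds for $h,\varepsilon$. We obtain $\rho^+\in\mathcal P$, with $M(\rho^+)/h$ as close to $\mathcal RB(\omega)$ as desired. Since $1/T\le h$, we have $\hat M/h=J+O(h)$. Hence $\omega^+\in\mathcal B$.

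The Schauder–Tychonoff theorem gives a fixed point. At that point,
$$(I+\mathcal F)(\rho'-\rho)=O(h\|\rho'-\rho\|),$$
so $\rho'=\rho$. The equation $\omega^+=\omega$ gives $M(\rho)=\hat M$. By Proposition B.6, we have a regular solution of (1) whenever $h=j\pi_\circ/T$ is below a fixed threshold.

The eigenvalues of $TM(\rho)$ have imaginary parts $\pm(j\pi_\circ+h\omega_4)$, so different $j$ give different laws. Moreover, $|M[\delta]|\ge ch$ and $\|\delta\|\le Nh$. Truncating the integral defining $M[\delta]$ to a large fixed ball gives $\|\delta\|_{\rm TV}\ge c'h$.

If sampling starts at $\bar u$, then (13) gains the pushforward of $\gamma_{\bar uI}-\pi_{\bar u}$. By Proposition B.4(1), its norm is $O(1/\bar u)$. This is $o(h)$, because $\bar u\ge e^{2T}\ge e^{2/h}$. The rest of the proof is unchanged. ∎

**Proof of Corollary 3.2.** Sufficiency is the theorem quoted in Section 2.2.

For necessity, substitute $z=\sigma z'$ and $u=\sigma^2u'$. The problem with target $\sigma^{-2}\pi(x/\sigma)$ and weight $\ell(u)$ becomes the problem with target $\pi$ and weight $\ell(\sigma^2u')$. This weight satisfies (3) when $C_0\sigma^2\le\varepsilon$. If $T<\infty$, its integral is finite and at least $\log(1/\sigma)-C$. Theorem 3.1 then gives wrong solutions for small $\sigma$.

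Equation (1) factorizes over product laws. Adding Gaussian coordinates with their ideal flow handles every $d\ge2$. Products of many copies of one wrong solution have total variation distance from the product target tending to one. ∎

**Proof of Corollary 3.3.** All these schedules satisfy the hypothesis of Corollary 3.2 with $C_0=1$, so one rescaled target with $\sigma\le1$ serves them all. At $p=0$, we have $T=\infty$. For $0<p\le1$,
$$\infty>T\ge\int_0^{1/2}\frac{dt}{t(1+Ct^{-p})}\ge\frac1{2(1+C)p}.$$
Rescaling only increases this integral, and Theorem 3.1 gives the stated count. ∎
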